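\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Writing Unknown Memristive Crossbar Arrays\\ from Sampled Currents in Order-Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a memristive crossbar array can compute with a matrix, the entries of that matrix must be written into its memristors. For flux-controlled memristors with increasing, Lipschitz continuous memductances, Heidema, van Waarde, and Besselink proved that feedback achieves this to any accuracy in finite time. In this paper, we determine how much time is needed when the devices have unknown, individually different characteristics. Consider an $m\times n$ array with switches, sampling period $T$, voltage bound $\bar V$, Lipschitz constant $\beta$, initial flux errors at most $R$, and accuracy $\epsilon\le\beta R/8$. We show (1) that the array can be written in time $O(R/\bar V+\min\{m,n\}T\log(\beta R/\epsilon))$, and (2) that, for targets with entries at least $\beta R$, no controller improves on this by more than an absolute constant factor in the worst case. The earlier controller can need time $\max\{m,n\}T\beta R/(4\epsilon)$. The main step is a lower bound on the number of exact current samples, which also holds for randomized controllers.
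\end{abstract}

\section{INTRODUCTION}

Analog hardware can reduce the energy cost of linear algebra by computing in the place where the data are stored. A prominent example is the crossbar array of memristors \cite{Chua}, \cite{Sebastian}. Its conductances, called memductances, represent a matrix, and Kirchhoff's laws multiply this matrix by a vector of voltages. Loading a new matrix is much harder than multiplying by it. The devices differ from one another, and they can only be observed through the currents at the terminals. In practice, they are tuned by alternating programming pulses with measurements \cite{Alibart}, \cite{Merced}.

Heidema, van Waarde, and Besselink \cite{HWB} formulated this \emph{writing problem} for arrays of flux-controlled memristors with switches. Their main result \cite[Thm.~2]{HWB} concerns strictly increasing, $\beta$-Lipschitz memductances. It states that a sampled proportional controller, with a gain limited in terms of $\beta$, brings a memristor within any $\epsilon>0$ of an attainable target in finite time. An $m\times n$ array is then written in $\max\{m,n\}$ rounds. The same authors later treated multilayer networks, again writing one memristor at a time \cite{HWB2}.

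To our knowledge, the time that writing requires in this model has not been determined. For one scalar equation, bisection is known to be optimal in the worst case, even among methods that use arbitrary linear measurements \cite{Sikorski}. This does not settle the question for an array. Each terminal current is an exact real number that mixes many memristors, with weights chosen by the controller, so one current might conceivably advance many searches at once. We prove that such mixing gains at most a constant factor in the worst case.

Let $T$ be the sampling period, $\bar V$ a bound on the voltages, and $R$ a bound on the distance from each initial flux to its target value, and suppose that $\rho=\beta R/\epsilon\ge 8$. Our contributions are the following: (1) we show that reading an unknown array takes exactly $\lceil mn/(m+n-1)\rceil$ samples of the terminal currents; (2) we give a controller that converges without a Lipschitz or gain condition and that, under the assumptions of \cite{HWB}, writes the array in time of order
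\begin{equation}\label{eq:T0}
 T_0:=\frac{R}{\bar V}+\min\{m,n\}\,T\log_2\rho ,
\end{equation}
whereas the controller of \cite{HWB} can need time $\max\{m,n\}T\rho/4$; (3) we prove that the order \eqref{eq:T0} is optimal in the worst case over unknown, non-identical devices, for every target with entries at least $\beta R$.

The first two results use classical tools, namely decompositions into forests \cite{NW} and doubling followed by bisection \cite{BY}. Most of the work lies in the third. Its proof borrows the idea of restoring density by conditioning from lifting theorems in communication complexity \cite{GLMWZ}, \cite{GPW}, and it uses a bound on marginal densities from \cite{LPP}. Lower bounds against exact real-valued answers have also been obtained for eigenvector computation \cite{SER} and, recently, for derivative-free convex optimization \cite{Kerger}, \cite{Zhang}. The difficulty particular to our problem is to obtain the product of the number of devices and $\log\rho$.

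Section II describes the model and the problem. Reading is treated in Section III. Section IV contains the controller and the proof of its optimality. Section V gives two applications, and Section VI concludes.

\subsubsection*{Notation}
We write $\mathbf{1}_m$ for the all-ones vector in $\mathbb{R}^m$, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean norm. The symbol $\chi[\cdot]$ equals one if the statement in brackets holds, and zero otherwise. The direction space of an affine subspace $H$ is $H_0=H-H$. The determinant of a quadratic form on a subspace is taken in an orthonormal basis, and equals one if the subspace is $\{0\}$.

\section{MEMRISTOR NETWORKS}

\subsection{Memristors}
We use the circuit model of \cite{HWB}. The flux $\varphi_{kl}$, voltage $V_{kl}$, and current $I_{kl}$ of memristor $(k,l)$ satisfy
\[
 \tfrac{d}{dt}\varphi_{kl}=V_{kl},\qquad I_{kl}=W_{kl}(\varphi_{kl})V_{kl},
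\]
where the \emph{memductance} $W_{kl}$ is the derivative of the charge with respect to the flux.

\begin{assumption}\label{as:1}
Each $W_{kl}:\mathbb{R}\to\mathbb{R}$ is positive, continuous, and strictly increasing.
\end{assumption}

\begin{assumption}\label{as:2}
Each $W_{kl}$ is $\beta$-Lipschitz continuous.
\end{assumption}

Together, these are the assumptions of \cite{HWB}. The functions $W_{kl}$ may all be different, and they are not known.

\subsection{Memristive crossbar arrays}
Memristor $(k,l)$, in series with a switch, joins row $k\in\{1,\dots,m\}$ to column $l\in\{1,\dots,n\}$. The memristors are thus the edges of a complete bipartite graph, with incidence matrix
\[
 D=\begin{bmatrix} I_n\otimes\mathbf{1}_m^\top\\ -\mathbf{1}_n^\top\otimes I_m\end{bmatrix}.
\]
Let $P,J\in\mathbb{R}^{n+m}$ contain the potentials and currents at the column and row terminals, and let $\varphi\in\mathbb{R}^{mn}$ contain the fluxes. Let $W(\varphi)$ be the diagonal matrix of memductances, and let $S$ be the diagonal matrix with a one for each closed switch and a zero for each open one. Then
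\begin{equation}\label{eq:dyn}
 \tfrac{d}{dt}\varphi=SD^\top P,\qquad J=DSW(\varphi)SD^\top P.
\end{equation}

We will use three features of \eqref{eq:dyn}. The change in flux depends only on $P$ and $S$. The vector $J$ is linear in the memductances. Finally, the entries of $J$ sum to zero, so $m+n-1$ of them determine $J$. The ratio
\[
 \nu:=\frac{mn}{m+n-1}
\]
will therefore appear often. It satisfies
\begin{equation}\label{eq:nu}
 \tfrac12\min\{m,n\}\le\nu\le\lceil\nu\rceil\le\min\{m,n\}.
\end{equation}

\subsection{Problem statement}
Without limits on the voltages and on the rate of measurement, time in \eqref{eq:dyn} could be rescaled at will. We therefore fix a sampling period $T>0$ and a voltage bound $\bar V>0$.

\begin{definition}
A \emph{sample} is the exact value of the vector $J$ at one of the instants $T,2T,\dots$. A \emph{controller} chooses, initially and after each sample, either a later sampling instant or a stopping time $\hat T$. It also chooses piecewise continuous signals $P$ and $S$ up to that moment, with $\|SD^\top P\|_\infty\le\bar V$. These choices, and the flux increments they produce, are Borel functions of the earlier samples. In a \emph{randomized controller}, they may also depend measurably on a random seed that is independent of the array.
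\end{definition}

Fix a target $W_d\in\mathbb{R}_{>0}^{m\times n}$ and an accuracy $\epsilon>0$. A controller \emph{writes} the array if it stops and
\begin{equation}\label{eq:goal}
 |W_{d,kl}-W_{kl}(\varphi_{kl}(\hat T))|\le\epsilon\quad\text{for all }k,l.
\end{equation}
The target is \emph{attainable} if there is a $\varphi_d\in\mathbb{R}^{mn}$ with $W_{kl}(\varphi_{d,kl})=W_{d,kl}$ for all $k,l$.

By an \emph{array} we mean the functions $W_{kl}$ together with the initial flux $\varphi_0$. Let $\mathcal{A}$ be the set of arrays that satisfy Assumptions \ref{as:1} and \ref{as:2} and for which $W_d$ is attainable with $\|\varphi_d-\varphi_0\|_\infty\le R$. Whenever $\mathcal{A}$ is used, we assume that
\[
 \rho:=\beta R/\epsilon\ge 8.
\]

\begin{problem}[Minimum-Time Writing]\label{pr:1}
Among the controllers that write every array in $\mathcal{A}$, determine the infimum $T^*$ of the worst-case stopping time and the minimum $N^*$ of the worst-case number of samples.
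\end{problem}

The controllers in Problem \ref{pr:1} may depend on all of $m$, $n$, $W_d$, $\epsilon$, $\beta$, $R$, $T$, and $\bar V$. We will solve the problem up to absolute constant factors.

\section{READING}

To \emph{read} an array is to determine $W(\varphi_0)$ and to return the flux to $\varphi_0$. This is done column by column in \cite[Thm.~1]{HWB}, using pulses with zero integral. We keep such pulses, but read a whole forest of memristors with each sample.

By the theorem of Nash-Williams \cite{NW}, the edges of a graph can be partitioned into $a$ forests if every nonempty set of $s$ vertices spans at most $a(s-1)$ edges. A set of $p\ge1$ rows and $q\ge1$ columns spans $pq$ edges, and $pq/(p+q-1)$ is nondecreasing in $p$ and in $q$. Hence, the memristors can be partitioned into $\lceil\nu\rceil$ forests.

Now, ground the rows and treat the forests in turn. For each forest, close exactly its switches. Apply $-\bar V$ to all columns on an interval $(t,t+T]$, apply $\bar V$ on $(t+T,t+2T]$, and take a sample at $t+2T$.

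\begin{theorem}\label{th:read}
This experiment reads every array satisfying Assumption \ref{as:1}, with $\lceil\nu\rceil$ samples and in time $2\lceil\nu\rceil T$. No controller reads all these arrays with fewer samples.
\end{theorem}

For the second statement, we need the following lemma.

\begin{lemma}\label{le:offset}
Suppose that a controller takes fewer than $\nu$ samples on an array with memductances $W_{kl}$. Then there is a nonzero $z\in\mathbb{R}^{mn}$ such that, for every $s\in\mathbb{R}$, replacing the $W_{kl}$ by $W_{kl}+sz_{kl}$ changes neither the samples nor the choices of the controller.
\end{lemma}
\begin{proof}
Require that $DS\operatorname{diag}(z)SD^\top P=0$ at each sampling instant of the original run. These are fewer than $(m+n-1)\nu=mn$ independent linear conditions, so they have a nonzero solution. The claim follows by induction on the samples.
\end{proof}

\quad\emph{Proof of Theorem \ref{th:read}:}
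The flux equals $\varphi_0$ at every sampling instant, so the sample is $J=\bar VDSW(\varphi_0)\mathbf{1}_{mn}$. The columns of $D$ that belong to a forest are linearly independent. Thus $J$ determines the memductances in that forest, which proves the first statement. For the second, apply Lemma \ref{le:offset} with a small $s\neq0$ to an array whose memductances are bounded away from zero. This gives two arrays with the same samples and different $W(\varphi_0)$. \hfill\QED

\section{WRITING}

\subsection{Why a new controller?}
The controller of \cite[Alg.~1]{HWB} first applies a unit voltage for one period. Until the error is at most $\epsilon$, it then updates the flux of the selected memristor once per period according to
\begin{equation}\label{eq:old}
 \varphi^{i+1}=\varphi^i+\alpha T\bigl(W_{d,kl}-W_{kl}(\varphi^i)\bigr),
\end{equation}
where $0<\alpha T<2/\beta$. This is slow when the memductance is nearly flat, even if no voltage bound is imposed.

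\begin{proposition}\label{pr:old}
There is an array in $\mathcal{A}$ on which this controller needs more than $\rho/4$ periods for each memristor, for every admissible $\alpha$.
\end{proposition}
\begin{proof}
Let $\varphi_0=0$. Choose $W_{kl}$ satisfying both assumptions, with $W_{kl}(-R)=W_{d,kl}$, $W_{kl}(-R+\epsilon/\beta)=W_{d,kl}+\epsilon$, and $W_{kl}<W_{d,kl}+2\epsilon$ everywhere. The first pulse increases the flux. While the flux exceeds $-R+\epsilon/\beta$, the controller continues, and \eqref{eq:old} lowers the flux by less than $4\epsilon/\beta$ per period. The number of periods thus exceeds $1+(\rho-1)/4$.
\end{proof}

Hence, even with the parallel schedule of \cite[Rem.~4]{HWB}, writing this array takes time at least $\max\{m,n\}T\rho/4$.

\subsection{Controller}
We will use the signs of the errors $W_{d,kl}-W_{kl}(\varphi_{kl})$ and one step size for all memristors. The common step size allows the whole array to be updated with two pulses.

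To \emph{move} a set of memristors by $r>0$, let $\tau=T\lceil r/(\bar VT)\rceil$ and ground the rows. First, close only the switches of the members with positive error, and apply $r/\tau$ to all columns for a time $\tau$. Then do the same with $-r/\tau$ for the members with negative error. Each selected flux changes by $r$ in the direction of its target, and the other fluxes are unchanged. A move takes time at most $2T+2r/\bar V$.

Call a memristor \emph{active} if its error at the latest reading exceeds $\epsilon$ in absolute value. Call it \emph{bracketed} once its error has been read with both signs. All readings below are made as in Theorem \ref{th:read}.

\begin{algorithm}\label{al:1}
Fix $h>0$.
\begin{enumerate}
\item Read the array and set $r=h/2$.
\item While some memristor is active and not bracketed: double $r$, move all such memristors by $r$, and read the array.
\item While some memristor is active: halve $r$, move all active memristors by $r$, and read the array.
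\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumption \ref{as:1} hold and let $W_d$ be attainable. Then Algorithm \ref{al:1} writes the array for all $h>0$, $\epsilon>0$, and $\varphi_0$. On an array in $\mathcal{A}$, it takes at most $\lceil\nu\rceil\kappa$ samples and
\begin{equation}\label{eq:upper}
 \hat T\le\frac{6(R+h)}{\bar V}+2(\lceil\nu\rceil+1)\kappa T,
\end{equation}
where
\[
 \kappa:=3+\log_2\frac{\beta(R+h)^2}{\epsilon h}.
\]
\end{theorem}

In particular, convergence does not require Assumption \ref{as:2}, and the algorithm can be run without knowing $\beta$ or $R$.

\quad\emph{Proof of Theorem \ref{th:upper}:}
Let $R$ be any bound on $\|\varphi_d-\varphi_0\|_\infty$. An inactive memristor is not moved, so it stays inactive. We may assume that some memristor is active after step 1.

A memristor that is moved in pass $p$ of step 2 has already travelled $(2^{p-1}-1)h$ towards its target flux without reaching it. Therefore,
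\begin{equation}\label{eq:p}
 2^{p-1}h<R+h,
\end{equation}
and step 2 ends. From now on, let $p$ be its number of passes, so that it ends with $r=2^{p-1}h$. Each memristor that is still active crossed its target flux in its last move, and hence lies within $r$ of it.

Step 3 preserves this property, because a move by $r/2$ towards a point at distance at most $r$ ends within $r/2$ of that point. Since $r$ is halved in each pass and the $W_{kl}$ are continuous, step 3 ends. At that moment, \eqref{eq:goal} holds.

Now let the array be in $\mathcal{A}$, and let $q$ be the number of passes of step 3. If $q\ge1$, then a memristor is active before the last pass, so $\epsilon<\beta2^{1-q}(R+h)$ by \eqref{eq:p}. Together with \eqref{eq:p}, this gives
\[
 p\le1+\log_2\frac{R+h}{h},\qquad q\le1+\log_2\frac{\beta(R+h)}{\epsilon},
\]
and the second bound also holds if $q=0$. The number of readings is thus $1+p+q\le\kappa$. The step sizes sum to less than $2(R+h)$ in step 2 and to less than $R+h$ in step 3. Adding the durations of the readings and moves yields \eqref{eq:upper}. \hfill\QED

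\subsection{Optimality}
Algorithm \ref{al:1} measures $mn$ real numbers in each pass and keeps little more than their signs. The following theorem shows that no other use of the samples saves more than a constant factor in the worst case. Define
\[
 L:=\bigl\lfloor\tfrac1{10}\log_2(\rho/8)\bigr\rfloor .
\]

\begin{theorem}\label{th:lower}
Let $W_{d,kl}\ge\beta R$ for all $k,l$, and let $L\ge1$. There is a probability distribution on $\mathcal{A}$ under which every controller, randomized or not, has probability at most $2^{-mnL}$ of writing the array with at most $\nu L/32$ samples.
\end{theorem}

Before proving Theorem \ref{th:lower}, we derive from it our main result. Recall the definition of $T_0$ in \eqref{eq:T0}.

\begin{theorem}\label{th:main}
Let $m,n\ge1$, $\rho\ge8$, and $W_{d,kl}\ge\beta R$ for all $k,l$. Then
\begin{gather*}
 \tfrac1{668}\,T_0\le T^*\le16\,T_0,\\
 \tfrac1{333}\,\nu\log_2\rho\le N^*\le\lceil\nu\rceil(5+\log_2\rho).
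\end{gather*}
The upper bounds hold for every $W_d\in\mathbb{R}_{>0}^{m\times n}$.
\end{theorem}
\begin{proof}
Theorem \ref{th:upper} with $h=R$ gives the upper bound on $N^*$. For $h=\epsilon/\beta\le R/8$, we have $\kappa=3+2\log_2(\rho+1)\le4\log_2\rho$. Then \eqref{eq:nu} and \eqref{eq:upper} give $T^*\le16T_0$.

For the lower bounds, define
\begin{equation}\label{eq:f0}
 f_0(x)=\begin{cases}x&\text{if }x\ge-4,\\ e^{x+4}-5&\text{if }x<-4,\end{cases}
\end{equation}
and consider the array with $\varphi_0=0$ and
\[
 W^0_{kl}(\varphi)=W_{d,kl}+\tfrac{\beta R}{6}f_0(4\varphi/R)>\tfrac{\beta R}{6}.
\]
Suppose that a controller takes fewer than $\nu$ samples on it. Take $z$ from Lemma \ref{le:offset}, scaled so that $\|z\|_\infty=\beta R/6$. The two arrays $W^0_{kl}\pm z_{kl}$ belong to $\mathcal{A}$ and end at the same flux. One of their memductances differs by $\beta R/3>2\epsilon$, so they are not both written. Hence $N^*\ge\nu$.

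Moreover, $N^*\ge\nu L/32$ by Theorem \ref{th:lower}, the case $L=0$ being trivial. Since $\log_2\rho\le10L+13$, we obtain $\nu\log_2\rho\le333N^*$. As $T^*\ge N^*T$, it follows from \eqref{eq:nu} that $\min\{m,n\}T\log_2\rho\le666T^*$.

Finally, the array $W^0_{kl}+2\beta R/3$ belongs to $\mathcal{A}$, with all target fluxes equal to $-R$. Its errors exceed $\epsilon$ in absolute value as long as $\varphi_{kl}\ge-R/2$. Thus $R/\bar V\le2T^*$, and so $T_0\le668T^*$.
\end{proof}

We now construct the arrays for Theorem \ref{th:lower}. They are perturbations of $W^0$ on $L$ nested scales. Put
\[
 K=2^{10},\qquad d=mn,\qquad M=dL,
\]
and number the memristors by $i\in\{1,\dots,d\}$. To each of them, attach a rooted tree of depth $L$. A node $v$ of depth $|v|<L$ has one child $va$ for each $a\in8\mathbb{Z}\cap[-K,K]$. Let $\mathcal{N}$ be the set of nodes of all $d$ trees.

For $\xi\in\mathbb{R}^{\mathcal{N}}$, define positions $x_v$ and affine functions $U_v(\xi)$ by $x_v=U_v=0$ at the roots and
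\begin{equation}\label{eq:U}
\begin{aligned}
 x_{va}&=x_v+aK^{-|v|-1},\\
 U_{va}&=K(U_v+\xi_v)+a.
\end{aligned}
\end{equation}
Let $\mathcal{I}_v$ be the open interval with center $x_v$ and radius $4K^{-|v|}$. With $\psi(x)=\min\{1,\max\{0,2-|x|/2\}\}$, set
\[
 f_i(x)=f_0(x)+\sum_v K^{-|v|}\xi_v\,\psi\bigl(K^{|v|}(x-x_v)\bigr),
\]
where $v$ runs over the nodes of tree $i$ that are not leaves. The array associated with $\xi$ is given by $\varphi_0=0$ and
\begin{equation}\label{eq:hard}
 W_i(\varphi)=W_{d,i}+\tfrac{\beta R}{6}f_i(4\varphi/R).
\end{equation}

A \emph{route} $\theta\subset\mathcal{N}$ consists of one root-to-leaf path in each tree. It is \emph{good} for $\xi$ if $|U_v(\xi)|\le1$ for all $v\in\theta$. Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^{\mathcal{N}}$, and let $\mu$ be $\gamma$ conditioned on the cube $\mathcal{C}=[-1,1]^{\mathcal{N}}$. The coordinates $\xi_v$ are independent under $\mu$.

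\begin{lemma}\label{le:family}
Under the hypotheses of Theorem \ref{th:lower}:
\begin{enumerate}
\item For $\xi\in\mathcal{C}$, the array \eqref{eq:hard} belongs to $\mathcal{A}$.
\item Let $\xi\in\mathcal{C}$, and let $v$ be the leaf of a good route in tree $i$. If $|W_i(\varphi)-W_{d,i}|\le\epsilon$, then $4\varphi/R\in\mathcal{I}_v$.
\item A good route exists with $\mu$-probability at least $16^{-M}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The term of $f_i$ indexed by $v$ vanishes outside $\mathcal{I}_v$, is constant on the middle half of $\mathcal{I}_v$, and has slope at most $1/2$ in absolute value. The intervals of the children of $v$ are disjoint, and they lie in this middle half because $K+4\le2K$. Hence, at almost every point, at most one term has nonzero slope. The slope of $f_i$ on $[-4,4]$ therefore lies in $[1/2,3/2]$, and $f_i=f_0$ outside $(-4,4)$. So $f_i$ is strictly increasing, $3/2$-Lipschitz, and larger than $-5$, and it has a zero in $(-4,4)$. The claim follows from \eqref{eq:hard} and $W_{d,i}\ge\beta R$.

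2) Only the proper ancestors $u$ of $v$ contribute to the sum at $x_v$. By \eqref{eq:U},
\[
 f_i(x_v)=x_v+\sum_u K^{-|u|}\xi_u=K^{-L}U_v.
\]
The function $f_i$ is increasing, with slope at least $1/2$ on $\mathcal{I}_v$. For $x\notin\mathcal{I}_v$, we thus have $|f_i(x)|\ge2K^{-L}-K^{-L}\ge8/\rho$. On the other hand, the hypothesis says that $|f_i(4\varphi/R)|\le6/\rho$.

3) The density of $\xi_v$ on $[-1,1]$ is at least $e^{-1/2}/2>1/4$. Condition on the coordinates of the proper ancestors of a node $v$ with $|v|<L$, and suppose that $|U_v|\le1$. Then $U_v+\xi_v$ has density at least $1/4$ on $[0,1]$ or on $[-1,0]$. In either interval, the points $y$ for which $Ky$ is within one of $8\mathbb{Z}\cap[-K,K]$ form a set of length $1/4$. Hence, with probability at least $1/16$, some child satisfies $|U_{va}|\le1$, and this child is unique. Repeating the argument at the $L$ levels of the $d$ trees proves the claim.
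\end{proof}

Writing the array thus reveals the good route, if there is one. The next proposition shows that this route is hard to find, even from arbitrary linear measurements of $\xi$.

\begin{proposition}\label{pr:key}
Let $d,L\ge1$ and $M=dL$. Consider a procedure that queries $Q$ linear forms in $\xi$ and then outputs a route. Each form, and the output, is a Borel function of the earlier answers. Then the $\mu$-probability that the output is good is at most
\[
 (3K^3)^Q\,(10/K)^M.
\]
\end{proposition}

We prove this in the next subsection, and first use it to prove the theorem.

\quad\emph{Proof of Theorem \ref{th:lower}:}
Draw $\xi$ from $\mu$ conditioned on the existence of a good route, and take the array \eqref{eq:hard}. By fixing the seed, we may assume that the controller is deterministic.

Given the earlier samples, the values of $P$, $S$, and $\varphi$ at the next sampling instant are known. The sample is then an affine function of $\xi$, and it is determined by $m+n-1$ linear forms. We can therefore simulate up to $N=\lfloor\nu L/32\rfloor$ samples with $Q=(m+n-1)N\le M/32$ queries.

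Suppose that the controller stops within $N$ samples and that, for each $i$, the point $4\varphi_i(\hat T)/R$ lies in the interval of a leaf of tree $i$. These leaves are unique, and we output the route that leads to them. In all other cases, we output a fixed route. By Lemma \ref{le:family}, the output is good whenever a good route exists and the controller writes the array within $N$ samples. By Proposition \ref{pr:key} and item 3 of Lemma \ref{le:family}, the probability of writing within $N$ samples is at most
\begin{equation}\label{eq:prob}
 (3K^3)^Q(160/K)^M\le2^{32Q-2M}.
\end{equation}
Since $32Q\le M$, this is at most $2^{-M}$. \hfill\QED

\begin{remark}
If only the row currents are sampled, as in the algorithms of \cite{HWB}, then each sample gives $m$ linear forms, and the $n$ columns can serve as the forests. The proofs of Theorems \ref{th:read}--\ref{th:main} then apply with both $\nu$ and $\min\{m,n\}$ replaced by $n$.
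\end{remark}

\begin{remark}
The condition $W_{d,kl}\ge\beta R$ only serves to keep the memductances positive. For smaller targets, the lower bounds hold with $R$ replaced by $R'=\min_{k,l}W_{d,kl}/\beta$, provided that $\beta R'\ge8\epsilon$, since $\mathcal{A}$ grows with $R$. Note also that the functions \eqref{eq:hard} have slopes in $[\beta/3,\beta]$ on $[-R,\infty)$. The lower bound is therefore not caused by flat characteristics near the target.
\end{remark}

\subsection{Finding a good route}
To prove Proposition \ref{pr:key}, we follow one run of the procedure, choosing the answers and gradually fixing the route. We define a potential that does not decrease when nodes are fixed and that loses a bounded factor per query. A comparison of its first and last values then gives the bound.

For an affine subspace $H\subset\mathbb{R}^{\mathcal{N}}$, let $\gamma_H$ be the probability measure on $H$ with density proportional to $e^{-\|\xi\|^2/2}$. Conditioning $\gamma_H$ on the values of linear forms gives the measures $\gamma_{H'}$ on the corresponding slices $H'$ of $H$. In particular, $\gamma_H$ is an average of these measures.

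Our first lemma controls the truncation to the cube. It rests on two known results. First, integrating a log-concave function over some of its variables gives a log-concave function \cite{Prekopa}. Second, if a random vector has independent coordinates with densities at most $B$, then its orthogonal projection onto a $q$-dimensional subspace has density at most $(\sqrt2B)^q$ almost everywhere \cite[Thm.~1.1]{LPP}.

\begin{lemma}\label{le:slice}
If $H$ has codimension $q$, then
\[
 \gamma_H(\mathcal{C})\le2.1^q\,\gamma(\mathcal{C}).
\]
\end{lemma}
\begin{proof}
We may assume that $q\ge1$. For $y\in H_0^\perp$, put
\[
 g(y)=\gamma_{y+H_0}(\mathcal{C})=\int\chi[y+z\in\mathcal{C}]\,d\gamma_{H_0}(z).
\]
This function is even and log-concave, so it is maximal at $0$. It is positive near $0$, and hence continuous there. The projection of $\mu$ onto $H_0^\perp$ has density
\[
 (2\pi)^{-q/2}e^{-\|y\|^2/2}g(y)/\gamma(\mathcal{C}).
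\]
The coordinates of $\mu$ have densities at most $(2\pi)^{-1/2}/0.68$. Therefore $g(0)/\gamma(\mathcal{C})\le(\sqrt2/0.68)^q\le2.1^q$.
\end{proof}

A \emph{prefix} $\sigma\subset\mathcal{N}$ consists of one path starting at the root in each tree, possibly the root alone. Deleting the last node of each path gives the set $\sigma^-$. A \emph{state} is a pair $(H,\sigma)$ of an affine subspace and a prefix.

Let $\delta(v,\sigma)$ be the number of nodes outside $\sigma$ on the path from the root to $v$, including $v$ itself. For $j\in\{1,\dots,L\}$, define
\begin{align*}
 B_j(\sigma)&=\{v\in\mathcal{N}\mid\delta(v,\sigma)<j\},\\
 H_j&=\{\xi\in H_0\mid\xi_v=0\text{ for all }v\in B_j(\sigma)\}.
\end{align*}
The set $B_j(\sigma)$ contains all ancestors of its elements. Let $\Pi_j$ be the orthogonal projection onto $H_j$, and put
\[
 \lambda_j(v)=1-[\Pi_j]_{vv}\in[0,1].
\]
This is the part of the Gaussian variance of $\xi_v$ that is removed by knowing that $\xi\in H$ and knowing the coordinates in $B_j(\sigma)$. It does not decrease when $H$ shrinks or $\sigma$ grows. Taking the trace of $\Pi_j$ gives
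\begin{equation}\label{eq:trace}
 \sum_{v\notin B_j(\sigma)}\lambda_j(v)=|\mathcal{N}|-|B_j(\sigma)|-\dim H_j.
\end{equation}
The right-hand side increases by at most one when $H$ is cut by a hyperplane. It does not increase when $\sigma$ grows, because each new node in $B_j(\sigma)$ lowers $\dim H_j$ by at most one.

Next, define linear forms by $X_v=K\xi_v$ at the roots and $X_{va}=K(X_v+\xi_{va})$. By \eqref{eq:U}, $X_v$ is the linear part of $U_{va}$. For any set of nodes $\omega$, let
\begin{align*}
 A_\omega(\xi)&=\|\xi\|^2+\sum_{v\in\omega}X_v(\xi)^2,\\
 \Delta(H,\omega)&=\bigl(\det A_\omega|_{H_0}\bigr)^{1/2}.
\end{align*}
With each state, we associate the positive numbers
\begin{align*}
 Z(H,\sigma)&=\int\exp\Bigl(-\tfrac12\sum_{v\in\sigma}U_v^2\Bigr)d\gamma_H,\\
 \eta(H,\sigma)&=\Delta(H,\sigma)/\Delta(H,\sigma^-),\\
 \Psi(H,\sigma)&=\eta(H,\sigma)/Z(H,\sigma).
\end{align*}
The next lemma shows that $\Psi$ gains a factor $K$ for each node added to $\sigma$, up to a correction for the variance already removed. Put $K_1=\sqrt{1+2K^2}$.

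\begin{lemma}\label{le:det}
Let $(H,\sigma)$ be a state.
\begin{enumerate}
\item We have $\eta(H,\sigma)\le K_1^d$. If $H'$ is a hyperplane in $H$, then $\eta(H',\sigma)\ge\eta(H,\sigma)/K_1$.
\item For a prefix $\sigma'\supset\sigma$, let $Y_j=\{v\in\sigma'\mid\delta(v,\sigma)=j\}$ and
\begin{equation}\label{eq:s}
 s=\sum_{j=1}^L\sum_{v\in Y_j}\lambda_j(v),
\end{equation}
with $\lambda_j$ evaluated at $(H,\sigma)$. Then
\[
 \Psi(H,\sigma')\ge K^{|\sigma'|-|\sigma|-s}\,\Psi(H,\sigma).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1) A node $v\in\sigma\setminus\sigma^-$ with parent $u\in\sigma^-$ satisfies $X_v^2\le2K^2(X_u^2+\xi_v^2)$. The same holds with $X_u=0$ if $v$ is a root. These $d$ nodes lie in different trees, so
\[
 A_{\sigma^-}\le A_\sigma\le K_1^2A_{\sigma^-}.
\]
Now, $\eta^2$ is the product of the eigenvalues of $A_\sigma$ relative to $A_{\sigma^-}$ on $H_0$. These lie in $[1,K_1^2]$, and at most $d$ of them differ from one. By Cauchy interlacing, restriction to a hyperplane divides their product by at most the largest of them. This proves both claims.

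2) The quadratic part of $\|\xi\|^2+\sum_{v\in\sigma}U_v^2$ is $A_{\sigma^-}$. Evaluating the Gaussian integral, we find
\begin{multline*}
 2\ln\bigl(Z(H,\sigma)\Delta(H,\sigma^-)\bigr)\\
 =\min_{\xi\in H}\|\xi\|^2-\min_{\xi\in H}\Bigl(\|\xi\|^2+\sum_{v\in\sigma}U_v^2\Bigr).
\end{multline*}
This does not increase when $\sigma$ grows. It thus suffices to show that
\begin{equation}\label{eq:growth}
 \Delta(H,\sigma')\ge K^{|\sigma'|-|\sigma|-s}\Delta(H,\sigma).
\end{equation}

We add the sets $Y_1,\dots,Y_L$ one after another. Fix $j$ and let $\omega=\sigma\cup Y_1\cup\dots\cup Y_{j-1}$. In an orthonormal basis of $H_0$, let $A$ be the matrix of $A_\omega$, and let $X$ have the rows $X_v$, $v\in Y_j$. Then
\[
 \frac{\Delta(H,\omega\cup Y_j)^2}{\Delta(H,\omega)^2}=\det(I+XA^{-1}X^\top).
\]
On $H_j$, the forms $X_u$ with $u\in B_j(\sigma)$ vanish. The set $B_j(\sigma)$ contains $\omega$ and the parents of the nodes in $Y_j$. Hence, on $H_j$, we have $A_\omega(\xi)=\|\xi\|^2$ and $X_v=K\xi_v$ for $v\in Y_j$. For $w\in\mathbb{R}^{Y_j}$, it follows that
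\begin{align*}
 w^\top XA^{-1}X^\top w
 &=\max_{\xi\in H_0}\Bigl(2\sum_{v\in Y_j} w_vX_v(\xi)-A_\omega(\xi)\Bigr)\\
 &\ge\max_{\xi\in H_j}\Bigl(2K\sum_{v\in Y_j} w_v\xi_v-\|\xi\|^2\Bigr)\\
 &=K^2w^\top Cw,
\end{align*}
where $C$ is the principal submatrix of $\Pi_j$ indexed by $Y_j$. The eigenvalues of $C$ lie in $[0,1]$, and $1+K^2x\ge(1+K^2)^x\ge K^{2x}$ on this interval. Therefore,
\[
 \det(I+XA^{-1}X^\top)\ge\det(I+K^2C)\ge K^{2\operatorname{tr}C}.
\]
Since $\operatorname{tr}C=|Y_j|-\sum_{v\in Y_j}\lambda_j(v)$, multiplying over $j$ gives \eqref{eq:growth}.
\end{proof}

It remains to account for the correction $s$. We charge it to the routes in advance. Define
\begin{align*}
 c_j(v,\theta)&=\chi[v\in\theta]+2^{1-j}\chi[v\in B_j(\theta)],\\
 \Lambda_\theta(H,\sigma)&=\sum_{j=1}^L\sum_{v\notin B_j(\sigma)}\lambda_j(v)\,c_j(v,\theta).
\end{align*}
When $\sigma$ grows, the first term of $c_j$ will pay for $s$, and the second will pay for the increase of $\lambda_j$ at other nodes.

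Fix a procedure as in Proposition \ref{pr:key}. Let $G_\theta$ be the set of $\xi\in\mathcal{C}$ for which the output is $\theta$ and $\theta$ is good. Our potential $\Phi$ is given by
\begin{align}
 \Gamma(H,\sigma)&=\sum_{\theta\supset\sigma}\gamma_H(G_\theta)\,K^{-\Lambda_\theta(H,\sigma)},\label{eq:Gamma}\\
 \Phi(H,\sigma)&=(2/K)^{|\sigma|-d}\,\Gamma(H,\sigma)\,\Psi(H,\sigma).\nonumber
\end{align}
If $\Gamma>0$, normalizing the terms of \eqref{eq:Gamma} gives a probability distribution $\pi$ on routes, which we call the distribution of the state.

\begin{definition}
A distribution $\pi$ on the routes containing $\sigma$ is \emph{spread beyond $\sigma$} if $\pi(v\in\theta)\le2^{-\delta(v,\sigma)}$ for all $v\in\mathcal{N}$. A state $(H,\sigma)$ is \emph{spread} if $\Gamma(H,\sigma)>0$ and its distribution is spread beyond $\sigma$.
\end{definition}

If $\pi$ is spread beyond $\sigma$, then
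\begin{equation}\label{eq:cost}
 \mathbb{E}_\pi\,c_j(v,\theta)\le2^{1-j}\quad\text{for all }v\notin B_j(\sigma).
\end{equation}
Indeed, $\pi(v\in\theta)\le2^{-j}$ for such $v$. Furthermore, $v\in B_j(\theta)$ implies that $\theta$ contains the first node outside $\sigma$ on the path from the root to $v$. This event has probability at most $1/2$.

\begin{lemma}\label{le:extend}
If $\Phi(H,\sigma)>0$, then there is a prefix $\hat\sigma\supset\sigma$ such that $(H,\hat\sigma)$ is spread and $\Phi(H,\hat\sigma)\ge\Phi(H,\sigma)$.
\end{lemma}
\begin{proof}
Suppose that $(H,\sigma)$ is not spread, and let $\pi$ be its distribution. We will find a strictly larger prefix $\sigma'$ with $\Phi(H,\sigma')\ge\Phi(H,\sigma)$. Repeating this finitely many times proves the lemma.

Choose a prefix $\sigma'\supset\sigma$ that maximizes $2^{|\sigma'|}\pi(\theta\supset\sigma')$. Some node $v$ satisfies $\pi(v\in\theta)>2^{-\delta(v,\sigma)}$. Adding the path to $v$ to $\sigma$ gives a prefix with a larger value, so $\sigma'\ne\sigma$. Let $\pi'$ be $\pi$ conditioned on $\theta\supset\sigma'$. By the same argument, maximality implies that $\pi'$ is spread beyond $\sigma'$. It also implies that
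\begin{equation}\label{eq:mass}
 \pi(\theta\supset\sigma')\ge2^{|\sigma|-|\sigma'|}.
\end{equation}

Write $B_j,\lambda_j,\Lambda_\theta$ for the quantities at $(H,\sigma)$, and $B_j',\lambda_j',\Lambda_\theta'$ for those at $(H,\sigma')$. Then
\begin{equation}\label{eq:diff}
\begin{aligned}
 \Lambda'_\theta-\Lambda_\theta={}&\sum_j\sum_{v\notin B_j'}\bigl(\lambda_j'(v)-\lambda_j(v)\bigr)c_j(v,\theta)\\
 &-\sum_j\sum_{v\in B_j'\setminus B_j}\lambda_j(v)c_j(v,\theta).
\end{aligned}
\end{equation}
Put $F_j=\sum_{v\in B_j'\setminus B_j}\lambda_j(v)$. The increments $\lambda_j'(v)-\lambda_j(v)$ are nonnegative. Since \eqref{eq:trace} does not increase, their sum over $v\notin B_j'$ is at most $F_j$. By \eqref{eq:cost}, applied to $\pi'$ and $\sigma'$, the first double sum in \eqref{eq:diff} has $\pi'$-expectation at most $\sum_j2^{1-j}F_j$.

For $\theta\supset\sigma'$, we have $B_j'\subset B_j(\theta)$ and $Y_j\subset\theta\cap(B_j'\setminus B_j)$. The second double sum is therefore at least $\sum_j2^{1-j}F_j+s$, with $s$ as in \eqref{eq:s}. Hence $\mathbb{E}_{\pi'}(\Lambda_\theta-\Lambda'_\theta)\ge s$. Jensen's inequality and \eqref{eq:mass} give
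\begin{align*}
 \frac{\Gamma(H,\sigma')}{\Gamma(H,\sigma)}
 &=\pi(\theta\supset\sigma')\,\mathbb{E}_{\pi'}K^{\Lambda_\theta-\Lambda'_\theta}\\
 &\ge2^{|\sigma|-|\sigma'|}K^s.
\end{align*}
Together with item 2 of Lemma \ref{le:det}, this yields $\Phi(H,\sigma')\ge\Phi(H,\sigma)$.
\end{proof}

\begin{lemma}\label{le:query}
Let $(H,\sigma)$ be spread and let $\ell$ be a linear form. Then there is a nonempty slice $H'=\{\xi\in H\mid\ell(\xi)=y\}$ such that
\[
 \Phi(H',\sigma)\ge\Phi(H,\sigma)/(K^2K_1).
\]
\end{lemma}
\begin{proof}
If $\ell$ is constant on $H$, take $H'=H$. Otherwise, the slices are parallel hyperplanes in $H$. The new values $\lambda_j'$, $\Lambda'_\theta$, and $\eta(H',\sigma)$ then do not depend on $y$.

For each $j$, the increments $\lambda_j'(v)-\lambda_j(v)$ are nonnegative, and they sum to at most one by \eqref{eq:trace}. With $\pi$ the distribution of the state, \eqref{eq:cost} gives
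\[
 \mathbb{E}_\pi(\Lambda'_\theta-\Lambda_\theta)\le\sum_{j=1}^L2^{1-j}\le2.
\]
Let $y$ have the law of $\ell(\xi)$ under $\gamma_H$. Then $\mathbb{E}_yZ(H',\sigma)=Z(H,\sigma)$ and, by Jensen's inequality,
\[
 \mathbb{E}_y\Gamma(H',\sigma)=\Gamma(H,\sigma)\,\mathbb{E}_\pi K^{\Lambda_\theta-\Lambda'_\theta}\ge\frac{\Gamma(H,\sigma)}{K^{2}}.
\]
Hence, for some $y$, the ratio $\Gamma/Z$ at $(H',\sigma)$ is at least $K^{-2}$ times its value at $(H,\sigma)$. Item 1 of Lemma \ref{le:det} completes the proof.
\end{proof}

\quad\emph{Proof of Proposition \ref{pr:key}:}
Let $G=\bigcup_\theta G_\theta$. We have to bound $\mu(G)=\gamma(G)/\gamma(\mathcal{C})$, and we may assume that it is positive. Start from the state in which $H=\mathbb{R}^{\mathcal{N}}$ and $\sigma$ is the set of roots. Here $\Lambda_\theta=0$ for all $\theta$, $Z=1$, and $\eta=(1+K^2)^{d/2}$. The potential thus equals $(1+K^2)^{d/2}\gamma(G)$.

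Before each query of the procedure, make the state spread by Lemma \ref{le:extend}. Then answer the query by Lemma \ref{le:query}. After the last query, apply Lemma \ref{le:extend} once more. The final state $(H,\sigma)$ is spread, $H$ has codimension at most $Q$, and
\begin{equation}\label{eq:first}
 \Phi(H,\sigma)\ge(K^2K_1)^{-Q}(1+K^2)^{d/2}\gamma(G).
\end{equation}

All $\xi\in H$ produce the same answers, and hence the same output $\theta$. The distribution of the final state is therefore concentrated on $\theta$. Since it is spread beyond $\sigma$, we must have $\sigma=\theta$.

Let $E$ be the set of $\xi$ for which $\theta$ is good. Membership of $E$ depends only on the $M$ coordinates in $\theta^-$. Conditioning on these coordinates produces slices of codimension at most $Q+M$. Lemma \ref{le:slice} thus gives
\begin{align*}
 \Gamma(H,\theta)\le\gamma_H(\mathcal{C}\cap E)&\le2.1^{Q+M}\gamma(\mathcal{C})\,\gamma_H(E)\\
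 &\le2.1^{Q+M}\gamma(\mathcal{C})\,e^{M/2}Z(H,\theta),
\end{align*}
where we used that $\sum_{v\in\theta}U_v^2\le M$ on $E$. As $|\theta|-d=M$ and $\eta\le K_1^d$, we obtain
\begin{equation}\label{eq:last}
 \Phi(H,\theta)\le(2/K)^M\,2.1^{Q+M}e^{M/2}K_1^d\,\gamma(\mathcal{C}).
\end{equation}
Finally, $K_1^2\le2(1+K^2)$ and $d\le M$. Comparing \eqref{eq:first} with \eqref{eq:last}, we conclude that
\[
 \mu(G)\le(2.1K^2K_1)^Q\bigl(4.2\sqrt{2e}/K\bigr)^M.
\]
Since $2.1K_1\le3K$ and $4.2\sqrt{2e}\le10$, this proves the proposition. \hfill\QED

\section{APPLICATIONS}

\subsection{Matrix-vector products}
Let $\hat W\in\mathbb{R}^{m\times n}$ contain the memductances after writing. With the pulses of \cite[Sec.~V-A]{HWB}, the array returns $\hat Wb$ for an input $b\in\mathbb{R}^n$ from a single sample. Since
\[
 \max_{\|b\|_1\le1}\|(\hat W-W_d)b\|_\infty=\max_{k,l}|\hat W_{kl}-W_{d,kl}|,
\]
all products are accurate to within $\epsilon\|b\|_1$ if and only if \eqref{eq:goal} holds. Under the hypotheses of Theorem \ref{th:main}, loading a matrix into an unknown array therefore requires, in the worst case, as many samples as $\Theta(\min\{m,n\}\log\rho)$ products. Algorithm \ref{al:1} attains this order.

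\subsection{Partial writing}
Some computations tolerate a fraction of inaccurate entries. At high accuracy, allowing half of the entries to be wrong does not reduce the order of the number of samples.

\begin{corollary}
In the setting of Theorem \ref{th:lower}, let $L\ge4$. Consider a controller, randomized or not, that takes at most $\nu L/64$ samples. Then, with probability at least $1-2^{-mnL/4}$, more than half of the final memductances differ from their targets by more than $\epsilon$.
\end{corollary}
\begin{proof}
The trees are independent under the distribution constructed for Theorem \ref{th:lower}. Fix $d'=\lceil d/2\rceil$ memristors and condition on the coordinates of all others. The simulation needs $Q\le dL/64$ queries, and \eqref{eq:prob} applies with $d'L$ in place of $M$. Hence, the chosen memristors are all written with probability at most $2^{32Q-2d'L}\le2^{-dL/2}$. There are at most $2^d\le2^{dL/4}$ choices of these memristors, so a union bound proves the claim.
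\end{proof}

\section{CONCLUSION}

We strengthened the convergence theorem of \cite{HWB} to a bound on the writing time that is optimal up to absolute constants. For unknown, increasing, $\beta$-Lipschitz memductances, with $\beta R\ge8\epsilon$ and target entries at least $\beta R$, the optimal worst-case time has order $R/\bar V+\min\{m,n\}T\log(\beta R/\epsilon)$. It is attained by reading the array along forests and bisecting all fluxes with a common step size. This controller also converges when the increasing memductances are merely continuous.

The constants in Theorem \ref{th:main} are far apart, and their sharp values remain open. Moreover, the lower bound relies on the devices having different, unknown characteristics. It would be of interest to determine the optimal time for devices that share one unknown characteristic, and for the multilayer circuits of \cite{HWB2}.

\begin{thebibliography}{99}

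\bibitem{Chua} L. O. Chua, ``Memristor---the missing circuit element,'' \emph{IEEE Transactions on Circuit Theory}, vol.~18, no.~5, pp.~507--519, 1971.

\bibitem{Sebastian} A. Sebastian, M. Le Gallo, R. Khaddam-Aljameh, and E. Eleftheriou, ``Memory devices and applications for in-memory computing,'' \emph{Nature Nanotechnology}, vol.~15, no.~7, pp.~529--544, 2020.

\bibitem{Alibart} F. Alibart, L. Gao, B. D. Hoskins, and D. B. Strukov, ``High precision tuning of state for memristive devices by adaptable variation-tolerant algorithm,'' \emph{Nanotechnology}, vol.~23, 075201, 2012.

\bibitem{Merced} E. J. Merced-Grafals, N. D\'avila, N. Ge, R. S. Williams, and J. P. Strachan, ``Repeatable, accurate, and high speed multi-level programming of memristor 1T1R arrays for power efficient analog computing applications,'' \emph{Nanotechnology}, vol.~27, 365202, 2016.

\bibitem{HWB} H. M. Heidema, H. J. van Waarde, and B. Besselink, ``Learning in memristive electrical circuits,'' arXiv:2409.15136, 2024.

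\bibitem{HWB2} H. M. Heidema, H. J. van Waarde, and B. Besselink, ``Learning in memristive neural networks,'' arXiv:2507.15324, 2025.

\bibitem{Sikorski} K. Sikorski, ``Bisection is optimal,'' \emph{Numerische Mathematik}, vol.~40, pp.~111--117, 1982.

\bibitem{NW} C. St. J. A. Nash-Williams, ``Decomposition of finite graphs into forests,'' \emph{Journal of the London Mathematical Society}, vol.~39, p.~12, 1964.

\bibitem{BY} J. L. Bentley and A. C.-C. Yao, ``An almost optimal algorithm for unbounded searching,'' \emph{Information Processing Letters}, vol.~5, no.~3, pp.~82--87, 1976.

\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM Journal on Computing}, vol.~45, no.~5, pp.~1835--1869, 2016.

\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' \emph{SIAM Journal on Computing}, vol.~49, no.~4, 2020.

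\bibitem{LPP} G. Livshyts, G. Paouris, and P. Pivovarov, ``On sharp bounds for marginal densities of product measures,'' \emph{Israel Journal of Mathematics}, vol.~216, pp.~877--889, 2016. arXiv:1507.07949.

\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proceedings of the 50th ACM Symposium on Theory of Computing}, 2018.

\bibitem{Kerger} P. Kerger, ``Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values,'' arXiv:2607.13335, 2026.

\bibitem{Zhang} H. Zhang, C. Zhang, Z. Qi, and Z. Lin, ``Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization,'' arXiv:2607.16558, 2026.

\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Scientiarum Mathematicarum (Szeged)}, vol.~34, pp.~335--343, 1973.

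\end{thebibliography}

\end{document}
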